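# Shrinking and Forgetting in Passive-Aggressive Learning: The Half-Life of One Correction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The activity-switch predictor of Shen et al. is trained by a regularized Passive-Aggressive algorithm that divides its weights by $1+\alpha$ at every mistake. The coefficient of an old correction therefore halves after about $0.69/\alpha$ updates. However, that correction also helps decide which later examples become mistakes. This paper asks how long its total effect lasts. We compare the learner with a twin that missed one correction after a warm-up period, and we wait for the distance between them to halve. We treat binary decisions, unit-length examples and aggressiveness $C\ge1$. On noisy streams in $\mathbb R^d$ with well-spread two-dimensional marginals, the expected half-life is $\exp(\Theta(\min\{d,1/\alpha\}))$. On a noise-free two-cluster stream with $\alpha\to0$, $\alpha d\to\infty$ and a fixed limiting error rate, the half-life is $\exp((I+o(1))/\alpha)$ in probability. The constant $I$ is an explicit integral that grows as the learner becomes more accurate.

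**ACM Classification Keywords:** I.2.6 Artificial Intelligence: Learning; G.3 Probability and Statistics: Stochastic processes

**Author Keywords:** Online learning, forgetting, stability, large deviations

**General Terms:** Algorithms, Theory.

## INTRODUCTION

TaskPredictor2 [11] watches a desktop and predicts when its user has changed activities. It learns from the user's corrections with a variant of the Passive-Aggressive algorithm [2] that has two properties:

- **It is conservative.** The weights change only after a mistake.
- **It is regularized.** Each change also divides the old weights by $1+\alpha$.

Shen et al. expand the weight vector as a sum of past corrections (Eq. 5 of [11]). A correction that is $m$ updates old carries a factor $(1+\alpha)^{-m}$, and they conclude that old examples lose their influence. At their setting $\alpha=0.001$, this factor halves in about 700 updates. That is reassuring, because users make slips and later revise their answers.

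The expansion does not show all of the influence. Had one correction been absent, some later examples would have been classified differently. The learner would then have trained on a different set of mistakes, which would in turn have changed further predictions.

Three lines of earlier work bear on this. The first uses decaying coefficients to justify dropping old terms from a kernel expansion [3, 7]. It controls the damage to the current hypothesis, but it does not replay the stream without the dropped example.

The second is algorithmic stability. For smooth, strongly convex losses and small steps, two runs of stochastic gradient descent on common examples contract geometrically [6]. Bassily et al. [1] show that on nonsmooth losses one changed example can drive two runs far apart. Their lower bound uses a specially constructed loss and does not address when the runs meet again.

The third comes from statistical physics. Miyoshi, Hara and Okada [8] derive mean-field equations for perceptrons that start independently and train on common examples, and they find that the perceptrons retain some diversity. Thresholds are known to amplify small perturbations in networks of binary neurons [12]. Exponentially long transients have been observed numerically in discontinuous, locally contracting systems [10]. These are the closest precedents for the effect studied here, but they give no bounds on the rare event that ends it.

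We address four questions:

- **Duration:** How long does the effect of one correction last?
- **Recovery:** Does it ever disappear from the predictions completely?
- **Exact rate:** Can its lifetime be computed?
- **Cause:** Which property of the algorithm is responsible?

This paper answers them on two families of random streams. To our knowledge, it gives the first matching bounds and the first exact exponent for the time a mistake-driven learner takes to forget an example.

## THE TWO-RUN MODEL

We consider a binary decision, such as switch or no switch. As in [11], an example is the difference $z\in\mathbb R^d$ between the feature vectors of the correct and incorrect answers. We assume $\|z\|=1$, $\alpha\ge0$ and $C\ge1$ throughout ([11] uses $C=10$). Put

$$\rho=\frac1{1+\alpha},\qquad \kappa=\Big(1+\frac{1+\alpha}{2C}\Big)^{-1},\qquad n=\min\{d,1/\alpha\}.$$

We always take $n$ large, so $\kappa\in[\frac12,1]$. The model has three components.

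- The **learner** starts at $w=0$. It errs when $g=-w\cdot z\ge0$, and only then updates:
$$w'=\rho w+\tau z,\qquad \tau=1+\rho\kappa g. \tag{1}$$
This is the rule in Lemma 1 of [11], with weight vector $\Lambda=\kappa w$.
- The **twin** $v$ follows the same rule on the same stream, except that it skips the learner's $m_0$-th update.
- The **clock** starts just after that update. A *step* is a round on which at least one run errs. It is *joint* if both err and a *split* otherwise. Other rounds change nothing.

Let $\Delta_t=w_t-v_t$ after $t$ steps, and let $\theta_t$ be the angle between the runs. The *half-life* of the correction is

$$H=\min\{t:\|\Delta_t\|\le\tfrac12\|\Delta_0\|\}.$$

Let $L$ be the index of the last split, with $L=0$ if there is none. After step $L$ the runs agree on every prediction.

## THE HALF-LIFE OF A CORRECTION

### An Area That Grows

Joint steps pull the runs together, while a typical split adds a nearly orthogonal vector to just one of them. We compare these effects through the area $a=\|w\|\|v\|\sin\theta$.

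Let $q$ be the squared length of the projection of $z$ onto a plane containing $w$ and $v$. Fix positive constants $c_0,K_0$. Call a state *regular* if both squared norms lie in $[c_0n,K_0n]$ and the next step satisfies

$$P(q>r/n)\le K_0e^{-c_0r}\quad(r\ge0),\qquad P(\text{split},\ q\le1/n)\ge c_0\sin\theta .$$

**LEMMA 1.** *There are $\beta_0,c>0$, depending only on $c_0,K_0$, such that the following holds for large $n$. In every regular state with $\frac12\sqrt{c_0n}\le a\le\beta_0n$, and for all $0<\beta\le\beta_0$, the area $a'$ after the next step satisfies*

$$E\,e^{-\beta(a'-a)}\le\exp\big(-c\min\{\beta,a/n\}\big).$$

All proofs are in the Appendix. The idea is that contraction removes about $a/n$ of area per step. A split has probability at least of order $a/n$ and adds area of order $n/a$. Splits therefore win until $a$ is of order $n$.

### Matching Bounds on Noisy Streams

Call a stream *$\eta$-noisy* if, given the past, the projection of $\sqrt d\,z$ onto any plane has a density $f$ with

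$$\eta\,\mathbf 1[\|y\|\le1]\le f(y)\le\eta^{-1}e^{-\eta\|y\|^2}. \tag{2}$$

For example, let instances be uniform on the sphere, and let the user's intended label be any function of the instance and the past. If each label is flipped independently with a fixed probability in $(0,\frac12]$, then (2) holds for large $d$ with $\eta$ independent of $d$.

**THEOREM 1.** *For each $\eta>0$ there are $c,K>0$ such that on every $\eta$-noisy stream, if $n\ge K$ and $m_0\ge2n$:*

*(i) With probability at least $1-Ke^{-c\sqrt n}$, we have $H>e^{cn}$, and $\sin\theta_t\ge c$ for all $Kn\le t\le e^{cn}$.*

*(ii) $E\,H\le e^{Kn}$ and $E\,L\le e^{Kn}$.*

*(iii) $P(L=0)\ge e^{-K\sqrt n}$.*

Thus the effect of the correction first grows, until the runs disagree on a constant fraction of examples. It stays at that level for exponentially long and then vanishes from the predictions for good. Part (iii) shows that the exceptional probability in (i) has the right order in the exponent.

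### The Exact Exponent

Label noise is not needed for a long half-life. The *two-cluster stream* consists of independent examples

$$z=\gamma u+\sqrt{1-\gamma^2}\,\xi ,$$

where $u$ is a fixed unit vector and $\xi$ is uniform on the unit sphere of $u^\perp$. The two classes are spheres centered at $\pm\gamma u$. We scale $\gamma$ so that the learner has a constant error rate, which may be as small as we like.

For $s>0$ and $x\in[0,1]$, let $J(x)$ be the probability that two standard normal variables with correlation $x$ both exceed $s$. Put

$$\varepsilon=J(1),\qquad p(x)=\frac{J(x)}{2\varepsilon-J(x)}.$$

For $x<1$, let $\lambda(x)\ge0$ be the largest root of

$$p(x)\,e^{2\lambda(1-x)}+(1-p(x))\,e^{-\lambda x}=1, \tag{3}$$

and define $I(s)=\int_0^1\lambda(x)\,dx$.

**THEOREM 2.** *On the two-cluster stream, let $\alpha\to0$ with*

$$\alpha d\to\infty,\qquad \gamma^2\sqrt{2d/\alpha}\to s\in(0,\infty),\qquad \alpha m_0\to\infty,\qquad m_0\le e^{1/\alpha}.$$

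*Then, in probability, both error rates tend to $\varepsilon$ uniformly over steps $0,\dots,H$, and*

$$\alpha\ln H\to I(s).$$

*The function $I$ is positive, finite and nondecreasing, and $I(s)\sim\frac{\ln2}{2}\ln\frac1\varepsilon$ as $s\to\infty$.*

The exponent depends only on the error rate, and in particular not on $C$. It can be computed because the algorithm shrinks exactly when it updates. In this regime that makes both norms essentially deterministic, leaving the overlap of the runs as the only random coordinate.

Numerical quadrature gives $I(s)\approx0.29$ as $s\to0$. At $\alpha=0.001$, the leading term $e^{I/\alpha}$ therefore exceeds $10^{120}$, against a nominal half-life of 700. This figure is only indicative, since the theorem gives no rate of convergence.

### Pragmatic Issues

The long memory comes from conservative updating. Suppose the optimization problem of [11] is instead solved on every round, including those predicted correctly. The update becomes

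$$w\mapsto\rho w+\max\{0,\,1-\rho\kappa\,w\cdot z\}\,z .$$

This map is continuous and piecewise affine, with linear parts of norm at most $\rho$. It is therefore a $\rho$-contraction, a standard fact about proximal steps. For $\alpha>0$, the distance between two runs then halves within $\lceil\ln2/\ln(1+\alpha)\rceil$ rounds on every stream. The cost is an update on every round, and the mistake bound of [11] was not proved for this variant.

Our theorems concern which examples are misclassified. They do not say that a missed correction lowers accuracy. They also do not cover sparse desktop features or decisions among many activities, and we report no experiments.

## CONCLUSION

This paper has separated the coefficient of an old example from its effect. For the regularized Passive-Aggressive algorithm, the coefficient halves in $\Theta(1/\alpha)$ updates. On the noisy streams studied here, the effect takes $\exp(\Theta(\min\{d,1/\alpha\}))$ steps to halve, and on the two-cluster stream we have identified the constant in the exponent. Finding that constant when $\alpha d$ stays bounded remains open.

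## APPENDIX

The constants $c,K>0$ may change from line to line. They depend only on $c_0,K_0$ in Lemma 1, on $\eta$ in Theorem 1, and on $s$ in Theorem 2. We use the exponential drift method [5] and the maximal inequality for nonnegative supermartingales. Equation (3) follows the usual quasipotential construction [4], but we prove the estimates we need directly.

The component of $w'$ along $z$ is $1-\rho(1-\kappa)g$, and its orthogonal component is $\rho$ times that of $w$. Since $\kappa\ge\frac12$,

$$\rho^2\|w\|^2+1-g-g^2\le\|w'\|^2\le\rho^2\big(\|w\|^2-\tfrac34g^2\big)+1. \tag{4}$$

So an update adds at most 1 to the squared norm, and always $\alpha\|w\|^2\le(1-\rho^2)\|w\|^2\le1$.

A joint step replaces $\Delta$ by $\Delta^*=\rho(\Delta-\kappa(\Delta\cdot z)z)$, where

$$\|\Delta^*\|^2\le\rho^2\big(\|\Delta\|^2-\tfrac34(\Delta\cdot z)^2\big). \tag{5}$$

Finally, let $z_0,\tau_0$ belong to the skipped update. Then $\Delta_0=\tau_0z_0-(1-\rho)v_0$ and $v_0\cdot z_0\le0$, so

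$$1\le\tau_0\le\|\Delta_0\|\le\tau_0+\sqrt\alpha. \tag{6}$$

### Proof of Lemma 1

PROOF. Project orthogonally to $z$. This multiplies areas in the plane of $w,v$ by $\sqrt{1-q}$. It sends each new vector to the projection of the old one, times $\rho$ or 1. Projections do not increase area, so

$$a'\ge\rho^2\sqrt{1-q}\;a\ge a-(2\alpha+q)a. \tag{7}$$

Hence $e^{-\beta(a'-a)}\le W:=e^{\beta a(2\alpha+q)}$. For small $\beta_0$, the tail bound on $q$ gives $EW\le1+K\beta a/n$.

Now consider a split with $q\le1/n$, in which, say, $w$ is updated. Let $h=a/\|v\|$ be the distance from $w$ to the line through $v$. For small $\beta_0$ we have $h\sqrt q\le\beta_0/\sqrt{c_0}\le\frac18$. Since $\tau\ge1$ and $q\le\frac14$,

$$h'^2\ge\rho^2h^2-2\tau h\sqrt q+\tau^2(1-q)\ge\rho^2h^2+\tfrac12 .$$

Therefore $a'^2\ge a^2-2\beta_0^2n+c_0n/2\ge a^2+c_0n/4$. As $a^2\ge c_0n/4$, this gives $a'-a\ge c_0n/(10a)$.

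Such a split has probability at least $c_0a/(K_0n)$. Using $W\ge1$ and $1-e^{-r}\ge\frac12\min\{1,r\}$, we obtain

$$E\,e^{-\beta(a'-a)}\le1+K\beta a/n-c\min\{\beta,a/n\},$$

with $c,K$ independent of $\beta_0$. Since $\beta a/n\le\beta_0\min\{\beta,a/n\}$, a small enough $\beta_0$ completes the proof. □

### Proof of Theorem 1

PROOF. By (2), each run errs on each round with probability at least $\eta\pi/2$. Conditional on a step, or on an update of a given run, the upper bound in (2) thus holds up to a constant. The lower bound holds on the conditioning event. In particular,

$$P(q>r/d)\le Ke^{-cr},\qquad P\big(w\text{ errs},\ |e\cdot z|\ge\tfrac1{2\sqrt d}\big)\ge c \tag{8}$$

given a step or an update of $w$, for each unit vector $e$ in the plane. The same holds for $v$. Splits form two wedges of opening $\theta$, so given a step,

$$c\theta\le P(\text{split},\,q\le1/d)\le P(\text{split})\le K\theta\le K\|\Delta\|/\|w\|. \tag{9}$$

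These bounds are uniform in the past. Summing over the round on which the next step or update occurs shows that they hold for that step or update.

**1. Norms.** Let $X_m$ be the squared norm of one run after $m$ updates from any given state. Let $\ell=2c_0n$, with $c_0$ so small that $2\alpha\ell\le\frac14$, $\ell\le n/8$ and $Ee^{2\ell q}\le e^{1/8}$.

If $X\le\ell$, then (4) and $g^2\le\ell q$ give $X'\ge X+\frac14-2\ell q$. If $X>\ell$, then $X'\ge\rho^2(1-q)\ell\ge\ell-\frac14-\ell q$. So $Ee^{-X'}\le e^{-1/8}e^{-X}+2e^{-\ell}$, and

$$Ee^{-X_m}\le e^{-m/8-X_0}+Ke^{-\ell}. \tag{10}$$

By (4) and (8), $X'-X\le1$ always, and $X'-X\le1-cX/n$ with probability at least $c$. Choosing a small constant $\mu$ and then a large $K_1$ gives $Ee^{\mu(X'-X)}\le1-c$ whenever $X\ge K_1n$. A run started at zero therefore has $Ee^{\mu X_m}\le Ke^{\mu K_1n}$ for all $m$.

For $m\ge n$ and a suitable $K_0$, Markov's inequality now gives $P(X_m\notin[c_0n,K_0n])\le Ke^{-cn}$. By (8), (9) and a union bound, all states up to step $e^{cn}$ are regular except with probability $Ke^{-cn}$. In Parts 2 and 3 we stop at the first irregular state.

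**2. Escape.** Except with probability $Ke^{-c\sqrt n}$, the squared cosine between $z_0$ and $v_0$ is at most $n^{-1/2}$. Then $\tau_0=O(n^{1/4})$, and (6) gives

$$a_0=(1-o(1))\tau_0\|v_0\|,\qquad\|\Delta_0\|=(1+o(1))\tau_0 .$$

Stop when $a_t$ leaves $[\frac34a_0,\beta_0n]$. By Lemma 1, $e^{-\beta_0a_t}$ is a supermartingale, so the exit is downward with probability at most $e^{-\beta_0a_0/4}\le e^{-c\sqrt n}$.

Taking $\beta=n^{-1/2}$ shows that $\exp((c_1t-a_t)/\sqrt n)$ is also a supermartingale, for some $c_1>0$. So, except with probability $e^{-c\sqrt n}$,

$$a_t\ge c_1(t-c_0n/10)$$

up to the exit. In particular, $a_t$ exceeds $\beta_0n$ within $Kn$ steps.

The half-life is not reached on the way. For $t\le c_0n/5$ we have $\|v_t\|^2\le1.2\|v_0\|^2$, so $\|\Delta_t\|\ge a_t/\|v_t\|>\frac12\|\Delta_0\|$. For larger $t$ we have $a_t\ge cn$, so $\|\Delta_t\|\ge c\sqrt n>\|\Delta_0\|$.

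**3. Persistence.** To fall below $\beta_0n/4$, the area must first leave $(\beta_0n,\infty)$ for a last time. By (7), it lands below $\beta_0n/2$ only if $q>\frac12$, which has probability at most $Ke^{-cn}$. From $[\beta_0n/2,\beta_0n]$, it falls below $\beta_0n/4$ before exceeding $\beta_0n$ with probability at most $e^{-\beta_0^2n/4}$. A union bound over $e^{cn}$ leaving times, with $c$ small, proves (i).

**4. Late splits.** From any state, let $S$ be the number of steps to the next split. By (5) and (8),

$$\|\Delta^*\|\le\|\Delta\|\ \text{ always},\qquad P\big(\|\Delta^*\|\le(1-c_2/n)\|\Delta\|\big)\ge c_2 \tag{11}$$

for some $c_2>0$. Counting steps from the given state, it follows that

$$E[\|\Delta_t\|;S>t]\le e^{-ct/n}\|\Delta\|. \tag{12}$$

After an update, $E\|w'\|^{-1}\le K$. Indeed, if $\|w\|\le\frac12$ then $\|w'\|\ge\frac12$. Otherwise $\|w'\|\ge\frac\rho2\sqrt{1-q}$, and integrating (2) over $\|y\|^2\le d$ gives $E(1-q)^{-1/2}\le K$.

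Now apply (9), the bound $\min\{1,r\}\le\sqrt r$ and Cauchy–Schwarz. For $t\ge1$ they give

$$P(S=t+1)\le K\,E\Big[\sqrt{\|\Delta_t\|/\|w_t\|};\,S>t\Big]\le K\|\Delta\|^{1/2}e^{-ct/n}. \tag{13}$$

**5. Close runs.** Here we weigh the chance of a first disagreement against contraction, an idea also used for ReLU units in [13]. Let $c_3=\min\{c_0,\frac1{10}\}$. We claim that there are constants $\delta_0,M$ such that

$$\|w\|^2\ge c_3n,\quad\|\Delta\|\le\delta_0\sqrt n\quad\Longrightarrow\quad P(S=\infty)\ge\tfrac12e^{-M\sqrt n\|\Delta\|}. \tag{14}$$

While $\|w\|^2\ge c_3n/2$, the split probability is at most $K_2\|\Delta\|/\sqrt n$. Take $\delta_0\le c_2/(2K_2)$. Then with probability at least $c_2/2$ the step is joint and contracts as in (11). For $V=e^{-M\sqrt n\|\Delta\|}$ and $M=2K_2/c_2^2$,

$$\frac{E[V';\text{joint}]}{V}\ge1-K_2\frac{\|\Delta\|}{\sqrt n}+\frac{c_2^2M}2\frac{\|\Delta\|}{\sqrt n}=1 .$$

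So $V_t\mathbf 1[S>t]$ is a submartingale bounded by 1, until $\|w\|^2$ drops below $c_3n/2$. By (10), that happens within $n^3$ steps with probability at most $Kn^3e^{-c_3n/2}$. Optional stopping and (13) give

$$P(S=\infty)\ge V_0-Kn^3e^{-c_3n/2}-Ke^{-cn^2}.$$

Taking also $\delta_0\le c_3/(4M)$ proves (14).

By Part 1, (6) and (8), with probability at least $\frac12$ the initial state has $\|w_0\|^2\ge c_0n$ and $\|\Delta_0\|\le K$. Thus (14) proves (iii).

**6. Steering.** Let $N=\|w\|^2+\|v\|^2$. By (4) and (8), its mean increment is at most $2-cN/n$. Fix $K_3\ge1$ so that this is at most $-1$ when $N>K_3n$. We show that from any state with $N\le K_3n$, the hypothesis of (14) is reached within $Kn$ steps with probability at least $e^{-Kn}$, possibly with the runs interchanged.

After $j$ steps both squared norms are at most $R_j^2=K_3n+j$. Let $r_j=\min\{d^{-1/2},1/(8R_j)\}$. At each step we require $r_j/2\le\sqrt q\le r_j$, and we prescribe a sector of opening at least $\pi/8$ for the projection of $z$. For $j=O(n)$, each requirement has probability bounded below, by (2).

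On these steps $|w\cdot z|$ and $|v\cdot z|$ are at most $\frac18$. So an updated run has $\|w'\|^2\ge\rho^2\|w\|^2+\frac12$ by (4), and expanding (1) shows that a joint step gives

$$w'\cdot v'\ge\rho^2\,w\cdot v+\tfrac34. \tag{15}$$

*First phase: while $w\cdot v<0$.* If $\theta\le3\pi/4$, require a joint step. Otherwise require that only the shorter vector errs. Neither step decreases $w\cdot v$, so $|w\cdot v|\le K_3n/2$ throughout. Consider

$$\Psi=\min\{\|w\|^2,2K_3n\}+\min\{\|v\|^2,2K_3n\}+4\,w\cdot v .$$

A joint step raises $\Psi$ by at least 2, by (15) and because each squared norm loses at most $\frac12$.

In the other case, let $w$ be the shorter vector. Then $\|w\|^2\le\sqrt2\,|w\cdot v|\le K_3n$, so its cap is inactive. Also $w'\cdot v\ge\rho\,w\cdot v$. Hence $\Psi$ rises by at least

$$\tfrac12-2(1-\rho)\|w\|^2+4(1-\rho)|w\cdot v|\ge\tfrac12 .$$

Since $-2K_3n\le\Psi\le4K_3n$ during this phase, the phase ends within $13K_3n$ steps.

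*Second phase: once $w\cdot v\ge0$.* The wedge of joint steps now has opening at least $\pi/2$. It contains a sector of opening $\pi/8$ whose directions are at least $\pi/8$ from the line perpendicular to $\Delta$. Require that sector.

By (15), $w\cdot v$ stays nonnegative, and after $n$ or more steps it is at least $\frac34ne^{-2}>n/10$. So the longer vector has squared norm at least $c_3n$. By (5), each step multiplies $\|\Delta\|^2$ by at most

$$\rho^2(1-cr_j^2)\le1-\frac c{K_3n+j}.$$

The phase starts with $\|\Delta\|\le K\sqrt n$. Since the harmonic series diverges, $\|\Delta\|\le\delta_0\sqrt n$ at step $K_4n$, for a large constant $K_4$.

**7. Repeated trials.** The expected time to reach $\{N\le K_3n\}$ is at most the current value of $N$, and $EN_0\le Kn$ by Part 1.

A trial starts in this set, runs for $K_4n$ steps, and then waits for a split. It succeeds if no split ever comes. Otherwise it ends at the next visit to the set. By Parts 5 and 6, each trial succeeds with conditional probability at least $e^{-Kn}$. Since $N$ grows by at most 2 per step, (13) gives $E[\text{length};\text{failure}]\le Kn^3$. Summing over trials gives $EL\le e^{Kn}$.

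Finally, (6), (12) and Markov's inequality give

$$P(H>2t)\le P(L>t)+K\sqrt{n+t}\;e^{-ct/n}.$$

Summing over $t$ gives $EH\le e^{Kn}$, which proves (ii). □

### Proof of Theorem 2

PROOF. **1. The function $I$.** A standard formula for the bivariate normal distribution [9] reads

$$J(x)=\frac1\pi\int_{t_x}^\infty\frac{e^{-s^2(1+t^2)/2}}{1+t^2}\,dt,\qquad t_x=\sqrt{\frac{1-x}{1+x}} . \tag{16}$$

Thus $J'(x)=e^{-s^2/(1+x)}/(2\pi\sqrt{1-x^2})$ increases to infinity on $[0,1)$. Since $J(0)>0$ and $J(1)=\varepsilon$, the function $J(x)-\varepsilon x$ has a single zero $x_*$ in $(0,1)$. It is positive before $x_*$ and negative after.

The left side of (3) is strictly convex in $\lambda$ and equals 1 at $\lambda=0$. Its derivative there has the sign of $J(x)-\varepsilon x$. Hence $\lambda(x)$ is continuous on $[0,1)$, zero on $[0,x_*]$ and positive on $(x_*,1)$.

On $[0,2]$, the integrand in (16) has logarithmic derivative $O(1+s^2)$, so $\ln(\varepsilon/J)=O((1+s^2)t_x)$. Also $1/p\le(\varepsilon/J)^2$. Therefore, with an absolute implied constant,

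$$\lambda(x)\le\frac{\ln(1/p(x))}{2(1-x)}=O\Big(\frac{1+s^2}{\sqrt{1-x}}\Big), \tag{17}$$

and $0<I<\infty$. Increasing $s$ shifts the normalized integrand of (16) toward smaller $t$. This lowers $J/\varepsilon$ and $p$, and so cannot lower $\lambda$.

For fixed $x\in(0,1)$ and $s\to\infty$, (16) gives $\ln(1/p)\sim s^2t_x^2/2$. At $\lambda=(\ln(1/p)-1)/(2(1-x))$, the left side of (3) is $e^{-1}+o(1)<1$. Together with (17), this gives $\lambda(x)\sim s^2/(4(1+x))$. Dominated convergence yields $I\sim\frac{\ln2}4s^2\sim\frac{\ln2}2\ln\frac1\varepsilon$.

**2. One run.** Here $n=1/\alpha$, $\gamma^2=o(\alpha)$ and $\gamma^2d\to\infty$. Write $w=b_wu+\bar w$ with $\bar w\perp u$, and note that $b_w\ge0$. The run errs when

$$Y:=-\sqrt d\;\frac{\bar w\cdot\xi}{\|\bar w\|}\ \ge\ s_w:=\frac{\gamma b_w\sqrt d}{\sqrt{1-\gamma^2}\,\|\bar w\|}.$$

The law of $Y$ is symmetric and log-concave. Its overshoot over a nonnegative level is therefore stochastically at most $|Y|$. Since $\|w\|^2\le1/\alpha$, every update satisfies $Ee^{\alpha dg^2/4}\le Ee^{Y^2/4}\le2$.

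Put $\zeta=(\alpha d)^{-1/2}$. The average of $g^2$ over $m$ given consecutive updates exceeds $\zeta$ with probability at most $(2e^{-\sqrt{\alpha d}/4})^m$.

Let $T=e^{(I+1)/\alpha}$. Apply this bound to every initial segment, and to every block of length $\lceil1/\alpha\rceil$, among the first $m_0+T$ updates of each run. With probability $1-o(1)$, all these averages are at most $\zeta$. Then (1) and (4) give, after $m$ updates and uniformly in this range,

$$\|w\|^2=(1+o(1))\sum_{j<m}\rho^{2j},\qquad b_w=(1+o(1))\,\gamma\sum_{j<m}\rho^j .$$

In particular $b_w=o(\|w\|)$, so mistakes never cease in this range. From step 0 onward, both runs satisfy

$$\|w\|^2\sim\frac1{2\alpha},\qquad b_w\sim\frac\gamma\alpha,\qquad s_w\to s . \tag{18}$$

Their error rates therefore tend to $\varepsilon$.

**3. Two runs.** Let $y$ be the projection of $\sqrt d\,\xi$ onto the plane of $\bar w,\bar v$, and let $\psi$ be the angle between these vectors. The density of $y$ tends locally uniformly to the standard normal density and is at most $Ke^{-\|y\|^2/4}$.

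The error regions are half-planes with offsets $s_w,s_v$ and normals at angle $\psi$. Comparing their boundary lines shows that, given a step,

$$c(\psi+|s_w-s_v|)\le P(\text{split},\|y\|\le s+2)\le P(\text{split})\le K(\psi+|s_w-s_v|). \tag{19}$$

The angles that $w$ and $v$ make with $u^\perp$ differ by at most $|s_w-s_v|/(\gamma\sqrt d)$. Hence $\theta\le\psi+|s_w-s_v|$. Also $q\le\bar q:=\gamma^2+\|y\|^2/d$. So states satisfying (18) are regular.

Given a step, $Ee^{\|y\|^2/8}\le K$. As in Part 2, with probability $1-o(1)$, the sum of $\bar q$ over every block of at most $\lceil1/\alpha\rceil$ steps before $T$ is at most $2\gamma^2/\alpha+\zeta=o(1)$. Let $\sigma$ be the first step at which this bound or one from Part 2 fails, capped at $T$. Then $\sigma=T$ with probability $1-o(1)$. We work before $\sigma$.

Define $x_0=1$ and

$$x'=\rho^2x+1-\rho^2\ \text{ on a joint step},\qquad x'=\rho x\ \text{ on a split}.$$

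By (1), the quantity $(1-\rho^2)\,w\cdot v$ starts at $1+o(1)$ and obeys the same recursion, with error $O(\sqrt{\alpha\bar q}+\bar q)$ per step. These errors sum to $o(1)$ on each block, and each later step multiplies them by at most $\rho$. Hence, uniformly,

$$\cos\psi_t=x_t+o(1),\qquad\alpha\|\Delta_t\|^2=1-x_t+o(1), \tag{20}$$

and the next step is joint with probability $p(x_t)+o(1)$.

Let $\phi$ be continuous on $[0,1)$, and put $V_\phi(x)=\exp(\alpha^{-1}\int_0^x\phi)$. Fix a small $\delta>0$. Uniformly for $x\le1-\delta$,

$$\frac{E\,V_\phi(x')}{V_\phi(x)}=p(x)e^{2\phi(x)(1-x)}+(1-p(x))e^{-\phi(x)x}+o(1). \tag{21}$$

**4. Lower bound.** Parts 2 and 3 of the previous proof used only regularity and the bound on the cosine between $z_0$ and $v_0$. Both hold here with probability $1-o(1)$. So, with probability $1-o(1)$, we have $H>e^{cn}$, and $x_t\le1-\delta$ for $Kn\le t\le e^{cn}$.

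On $[x_*+\delta,1-\delta]$, the mean increment of $x$ is at most a negative constant times $\alpha$. Thus, with probability $1-o(1)$, $x_t$ falls below $x_*+\delta$ by step $n^2$. Since $\|\Delta_0\|=O(n^{1/4})$, (20) shows that it must climb back above $1-\delta$ by step $H$.

Take $\phi=(1-\delta)\lambda$. By strict convexity, (21) is at most 1 on $[x_*+\delta,1-\delta]$ for small $\alpha$. An upward crossing of this interval that begins at a given step therefore has probability at most

$$\exp\Big(-\frac{1-\delta}\alpha\int_{x_*+2\delta}^{1-\delta}\lambda(x)\,dx\Big).$$

Take a union bound over starting steps and let $\delta\to0$. This gives $\alpha\ln H\ge I-o(1)$ in probability.

**5. Upper bound.** Take $\phi=\lambda+\delta$. Now (21) is at least $1+c_\delta$ on $[0,1-\delta]$, for some $c_\delta>0$. Since $1\le V_\phi\le e^{(I+\delta)/\alpha}$, the expected time from any state until $x>1-\delta$, or until $\sigma$, is at most $c_\delta^{-1}e^{(I+\delta)/\alpha}$.

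Suppose $x>1-\delta$. By (18) and (20), $\|\Delta\|\le\sqrt{2\delta/\alpha}$ and $\Delta\cdot u=o(\gamma/\alpha)$. A joint step gives $\|\Delta'\|\le\rho\|\Delta\|$ and

$$\Delta'\cdot u=\rho\big[(1-\kappa\gamma^2)\,\Delta\cdot u-\kappa\gamma\,\bar\Delta\cdot z\big],\qquad|\bar\Delta\cdot z|\le\|\Delta\|\sqrt{\bar q}.$$

The sum of $\sqrt{\bar q}$ over a block is $o(\alpha^{-1/2})$. So after $j$ consecutive joint steps,

$$\sqrt\alpha\,\|\Delta\|+\frac\alpha\gamma|\Delta\cdot u|\le2\sqrt\delta\,\rho^j(1+\alpha j).$$

By (18) and (19), the split probability is at most $K$ times this quantity, with $K$ independent of $\delta$. For small $\delta$ these bounds are below $\frac12$, and their sum over $j$ is at most $K\sqrt\delta/\alpha$. Hence, with probability at least $e^{-K\sqrt\delta/\alpha}$, either $\sigma$ intervenes or the next $\lceil\alpha^{-2}\rceil$ steps are all joint. In the second case $\|\Delta\|<\frac12$, so the half-life has been reached, by (6).

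Repeating these trials gives

$$E\min\{H,\sigma\}\le\exp\big((I+K\sqrt\delta+o(1))/\alpha\big).$$

Recall that $\sigma=T$ with probability $1-o(1)$. Applying Markov's inequality and letting $\delta\to0$ gives $\alpha\ln H\le I+o(1)$ in probability. In particular $H<\sigma$ with probability $1-o(1)$, so (18) holds through step $H$. □
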